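# A Short Proof of the Tracking Bound for Real-Time Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time optimal power flow follows a moving optimum with one quasi-Newton step per period. Tang, Dvijotham and Low bounded its average tracking error, assuming an optimal start, bounded actuation and subproblem errors, and Hessian estimates that are accurate enough relative to their conditioning. In this paper, we give a short, self-contained proof under the same assumptions. It consists of one derivative, one expanded square and a scalar recursion, and it improves the coefficient of the subproblem error. We also show by a two-bus example, with prescribed Hessian estimates, that neither coefficient of the resulting bound can be lowered uniformly in the time horizon.**

***Index Terms*—Optimal power flow, time-varying optimization, quasi-Newton method, tracking error.**

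## I. Introduction

When loads and generation change quickly, an optimal power flow (OPF) problem can be out of date before an iterative solver has finished with it. The real-time algorithm of Tang, Dvijotham and Low [1] therefore takes a single quasi-Newton step in each period and applies the result to the network. Its main guarantee [1, Theorem 1] is that accurate Hessian estimates keep the average distance to a sequence of local optima under control. The objective need not be convex, and both the feasible set and the Hessian estimate may change at every step.

Several works bear on this guarantee. Reference [2] developed a distributed version of the algorithm; [3] and [4] studied second-order methods for time-varying optimization further; [5] expressed Newton-type steps through scaled proximal maps, which are nonexpansive; [6] and [7] derived tracking guarantees from a one-step contraction; [8] bounded the cumulative error of an inexact proximal gradient method for strongly convex problems, by the same scalar recursion that we use; [9] treated contractive algorithms for variational inequalities and showed that its bound on the squared error is tight.

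In this paper, we prove the theorem of [1] at full strength by comparing two vectors directly. The first is the residual whose size the theorem's hypothesis controls, and the second is the error of the exact step. Sliding the true minimizer and the model's minimizer toward each other shows that the residual is at least as long as the error. The rest is the triangle inequality and a sum. The proof invokes no projection theorem and no lemma of [1], and it gives a coefficient for the subproblem error that is never larger than the original one. A two-bus example with prescribed Hessian estimates attains the bound asymptotically.

## II. Model and Formulation

### A. Network Model

We adopt the model of [1]. The buses are $0,1,\dots,n$, with bus $0$ as the slack bus and phase reference. Voltages and injections are related through the admittance matrix $\mathbf Y$ by

$$p_i+\mathrm jq_i=\sum_{k=0}^n V_i\,\overline{Y_{ik}V_k}. \tag{1}$$

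The controllable variables form the vector $\mathbf x=(V_0,p_{1:n},q_{1:n})$. On an open set $\mathcal U\subseteq\mathbb R^{2n+1}$, a solution branch of (1) is assumed to give all other quantities as smooth functions of $\mathbf x$.

At time $t$, the voltage $V_0$ is confined to a closed interval, and each $(p_i,q_i)$ with $i\ge1$ to a compact convex set $\mathcal X_i(t)$. Together these constraints define a compact convex set $\mathcal X(t)$.

### B. Problem Formulation

Each bus has a smooth convex cost $C_i(p_i,q_i;t)$. Limits on the dependent voltages, the currents and the slack injection are handled by differentiable penalties that vanish when the limits hold. With $f_t$ denoting the sum of costs and penalties, the problem at time $t$ is

$$\min_{\mathbf x\in\mathcal X(t)\cap\,\mathcal U} f_t(\mathbf x). \tag{2}$$

For $t=0,\dots,T$, let $\mathbf x^*(t)$ be any local minimizer of (2). The proof of Theorem 1 needs only that $\mathcal U$ is open, $f_t$ is differentiable on $\mathcal U$, and $\mathcal X(t)$ is convex.

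For a symmetric positive definite matrix $\mathbf A$, we write $\|\mathbf x\|_{\mathbf A}=(\mathbf x^T\mathbf A\mathbf x)^{1/2}$. Errors are measured with a fixed such matrix $\mathbf W$. Absolute values of vectors and matrices, and inequalities between vectors, are entrywise.

## III. The Real-Time OPF Algorithm

### A. Algorithm

In period $t=1,\dots,T$, the algorithm of [1] does the following.

1) It measures the operating point $\mathbf x^0(t)\in\mathcal U$ and computes $\mathbf g_t=\nabla f_t(\mathbf x^0(t))$.

2) With a symmetric positive definite Hessian estimate $\mathbf B_t$, it forms the model
$$m_t(\mathbf x)=\mathbf g_t^T\big(\mathbf x-\mathbf x^0(t)\big)+\tfrac12\|\mathbf x-\mathbf x^0(t)\|_{\mathbf B_t}^2. \tag{3}$$

3) It applies an approximation $\hat{\mathbf x}(t)$ of the minimizer $\tilde{\mathbf x}(t)$ of $m_t$ over $\mathcal X(t)$.

### B. Tracking Performance

As in [1], the run starts from $\hat{\mathbf x}(0)=\mathbf x^*(0)$, and for $t=1,\dots,T$,

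$$|\mathbf x^0(t)-\hat{\mathbf x}(t-1)|\le\mathbf e+\sigma\boldsymbol\Delta(t), \tag{4}$$

$$\|\hat{\mathbf x}(t)-\tilde{\mathbf x}(t)\|_{\mathbf W}\le\eta. \tag{5}$$

Here $\sigma,\eta\ge0$. The vector $\mathbf e\ge0$ bounds the actuation error, and $\boldsymbol\Delta(t)\ge0$ measures the movement of the injection regions. We allow any nonnegative $\boldsymbol\Delta(t)$, which covers the particular choice in [1].

Let $\lambda_m>0$ be the largest and $\lambda_M$ the smallest constant such that

$$\lambda_m\mathbf W\preceq\mathbf B_t\preceq\lambda_M\mathbf W,\qquad t=1,\dots,T. \tag{6}$$

The accuracy of $\mathbf B_t$ is measured by the residual

$$\mathbf r_t=\mathbf B_t^{-1}\big(\nabla f_t(\mathbf x^*(t))-\mathbf g_t\big)-\big(\mathbf x^*(t)-\mathbf x^0(t)\big). \tag{7}$$

Finally, put $e_{\mathbf W}=(\mathbf e^T|\mathbf W|\mathbf e)^{1/2}$ and $\Delta_{\mathbf W}(t)=(\boldsymbol\Delta(t)^T|\mathbf W|\boldsymbol\Delta(t))^{1/2}$, and define the tracking error and the disturbance by

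$$\begin{aligned}
d_t&=\|\hat{\mathbf x}(t)-\mathbf x^*(t)\|_{\mathbf W},\\
b_t&=\|\mathbf x^*(t)-\mathbf x^*(t-1)\|_{\mathbf W}+e_{\mathbf W}+\sigma\Delta_{\mathbf W}(t).
\end{aligned}$$

*Theorem 1:* Under the assumptions above, suppose that for some $\epsilon>0$,

$$\|\mathbf r_t\|_{\mathbf B_t}\le\epsilon\,\|\mathbf x^*(t)-\mathbf x^0(t)\|_{\mathbf B_t},\qquad t=1,\dots,T, \tag{8}$$

and that $\rho:=\epsilon\sqrt{\lambda_M/\lambda_m}<1$. Then

$$\frac1T\sum_{t=1}^Td_t\le\frac{\rho}{1-\rho}\cdot\frac1T\sum_{t=1}^Tb_t+\frac{\eta}{1-\rho}. \tag{9}$$

The proof is given in Appendix A.

Condition (8), together with $\rho<1$, is condition (10) of [1] with the denominator cleared. Substituting for $\rho$ turns (9) into

$$\frac1T\sum_{t=1}^Td_t\le\frac{\epsilon}{\sqrt{\lambda_m/\lambda_M}-\epsilon}\cdot\frac1T\sum_{t=1}^Tb_t+\frac{\sqrt{\lambda_m/\lambda_M}\;\eta}{\sqrt{\lambda_m/\lambda_M}-\epsilon}.$$

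This is the bound of [1, Theorem 1], with its last term multiplied by $\sqrt{\lambda_m/\lambda_M}\le1$. Theorem 1 therefore contains that result.

### C. Comparison With Earlier Arguments

Besides the proof in [1], the shortest argument we know is assembled from standard parts, as in [5] and [8]. One completes the square in (3) to write $\tilde{\mathbf x}(t)$ as a projection in the $\mathbf B_t$ norm, characterizes $\mathbf x^*(t)$ as a fixed point of the projected step, and applies nonexpansiveness. That last fact carries the geometric content of the theorem, so a self-contained version has to prove it as well. Appendix A simplifies these two arguments in three places.

1) *The one-step estimate.* The proof in [1] derives two variational inequalities, combines and rearranges them, applies the Cauchy–Schwarz inequality and cancels a norm. The projection argument does the same inside its nonexpansiveness lemma, and adds the two reformulations above. We take one derivative and expand $\|\mathbf r_t\|_{\mathbf B_t}^2$.

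2) *The change of norm.* In [1], the error is split in the $\mathbf B_t$ norm and each piece is then converted. We leave that norm in the same line as the one-step estimate. The subproblem error is never converted, which accounts for the better coefficient of $\eta$.

3) *The actuation error.* In [1], a maximization over a box is bounded by two further maximizations, and the projection argument also needs a bound for this term. We write (4) as an equality with one diagonal matrix, which handles both of its terms at once.

The underlying principles are classical. Inequality (11) below is the sum of the two variational inequalities of [1], and (12) is the Pythagorean form of firm nonexpansiveness [10, Ch. 4]. The final summation is that of [1] and [8]. Our contribution is the shorter route through these principles. The comparison is limited to the two arguments just described: we have not checked the proofs in [2]–[4] against ours, and we claim no priority for the improved coefficient.

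## IV. A Two-Bus Example

A short proof might be suspected of losing constants. The following example shows that this one does not. It relies on the familiar growth caused by switching between two quadratic norms [11].

*Proposition 1:* Fix $0<\lambda_m\le\lambda_M$, $0<\epsilon<1$ and $T\ge1$, and let $\rho=\epsilon\sqrt{\lambda_M/\lambda_m}$. For all sufficiently small $\delta,\eta\ge0$, there are a two-bus instance with convex quadratic costs, prescribed matrices $\mathbf B_t$, and a run satisfying (4)–(6) and (8) with $\mathbf W=\mathbf I$, such that $d_0=0$, $b_t=\delta$ and

$$d_t=(\rho\delta+\eta)(1+\rho+\dots+\rho^{t-1}),\qquad t=1,\dots,T. \tag{10}$$

The construction is given in Appendix B.

Suppose $\rho<1$ and $\delta+\eta>0$. The ratio of the left side of (9) to the right side is then $T^{-1}\sum_{t=1}^T(1-\rho^t)$, which tends to $1$. Taking $\eta=0$ or $\delta=0$ shows that neither coefficient in (9) can be replaced by a smaller one that is independent of $T$.

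If instead $\rho\ge1$, the average error is at least $(\rho\delta+\eta)(T+1)/2$. Hence the condition $\rho<1$ cannot be weakened to $\epsilon<1$ in any bound of the form (9) with coefficients independent of $T$.

## V. Conclusion and Future Directions

We gave a short proof of the tracking theorem of [1] under its original assumptions. The resulting coefficients are the best horizon-independent ones when the Hessian estimates are constrained only by (6) and (8).

The estimates in our example swap their eigenvalues at every step, and we do not claim that an L-BFGS update would generate them. It would be of interest to find out whether such updates admit a better bound, and to obtain conditions for (8) that can be checked without knowing $\mathbf x^*(t)$.

## Appendix A: Proof of Theorem 1

Fix $t\ge1$, omit it where no confusion can arise, and let $\mathbf u=\tilde{\mathbf x}-\mathbf x^*$. Slide the two minimizers toward each other:

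$$h(s)=f(\mathbf x^*+s\mathbf u)+m(\tilde{\mathbf x}-s\mathbf u).$$

For small $s\ge0$, both arguments lie in the convex set $\mathcal X$, and the first lies in the open set $\mathcal U$. By minimality, neither term drops below its value at $s=0$. Hence, by (3) and (7),

$$0\le h'(0)=\mathbf u^T\big(\nabla f(\mathbf x^*)-\mathbf g-\mathbf B(\tilde{\mathbf x}-\mathbf x^0)\big)=\mathbf u^T\mathbf B(\mathbf r-\mathbf u). \tag{11}$$

Expanding the square of $\mathbf r=\mathbf u+(\mathbf r-\mathbf u)$, and using (6) and (8), we get

$$\lambda_m\|\mathbf u\|_{\mathbf W}^2\le\|\mathbf u\|_{\mathbf B}^2+2h'(0)+\|\mathbf r-\mathbf u\|_{\mathbf B}^2=\|\mathbf r\|_{\mathbf B}^2\le\epsilon^2\lambda_M\|\mathbf x^0-\mathbf x^*\|_{\mathbf W}^2. \tag{12}$$

By (4), $\mathbf x^0(t)=\hat{\mathbf x}(t-1)+\mathbf D\mathbf e+\sigma\mathbf D\boldsymbol\Delta(t)$ for a diagonal matrix $\mathbf D$ with entries in $[-1,1]$. For any $\mathbf a\ge0$, comparing term by term gives $\|\mathbf D\mathbf a\|_{\mathbf W}^2\le\mathbf a^T|\mathbf W|\mathbf a$. So (5), (12) and the triangle inequality yield

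$$\begin{aligned}
d_t&\le\eta+\|\mathbf u\|_{\mathbf W}\\
&\le\eta+\rho\,\|\hat{\mathbf x}(t-1)-\mathbf x^*(t)+\mathbf D\mathbf e+\sigma\mathbf D\boldsymbol\Delta(t)\|_{\mathbf W}\\
&\le\eta+\rho\,(d_{t-1}+b_t).
\end{aligned}$$

Sum over $t=1,\dots,T$. Since $d_0=0$, we have $\sum_t d_{t-1}\le\sum_t d_t$, and so $(1-\rho)\sum_t d_t\le T\eta+\rho\sum_t b_t$. This is (9). ∎

## Appendix B: Proof of Proposition 1

Join two buses by a line of admittance $y\ne0$, so that $p_1+\mathrm jq_1=V_1\,\overline{y(V_1-V_0)}$. At $V_0=V_1=1$, the derivative of the right side with respect to $V_1$ is the invertible real-linear map $v\mapsto\overline{yv}$. The implicit function theorem thus provides a neighborhood $\mathcal U$ of $(1,0,0)$. Choose the penalized limits to hold strictly at that point, and shrink $\mathcal U$ until all penalties vanish on it.

Fix $V_0=1$ and $C_0=0$. Let $\mathcal X_1(t)$ be a constant square $Q$ centered at the origin, with $\{1\}\times Q\subset\mathcal U$. Then $f_t=C_1(\cdot\,;t)$ and $\boldsymbol\Delta(t)=0$, and we take $\mathbf e=0$. The coordinate $V_0$ never moves, so we give it the diagonal entry $\lambda_m$ in $\mathbf B_t$ and write everything in the coordinates $(p_1,q_1)$.

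Let $\mathbf a_t=(1,0)^T$ for even $t$ and $\mathbf a_t=(0,1)^T$ for odd $t$. Define

$$\mathbf B_t=\lambda_m\mathbf a_t\mathbf a_t^T+\lambda_M\mathbf a_{t-1}\mathbf a_{t-1}^T,\qquad
\mathbf H_t=\mathbf B_t-\epsilon\sqrt{\lambda_m\lambda_M}\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Then (6) holds, and $\mathbf H_t$ is positive definite because $\epsilon<1$. Set

$$\mathbf x^*(0)=0,\qquad \mathbf x^*(t)=\mathbf x^*(t-1)-\delta\mathbf a_{t-1},\qquad C_1(\mathbf x;t)=\tfrac12\|\mathbf x-\mathbf x^*(t)\|_{\mathbf H_t}^2,$$

and run the algorithm with $\hat{\mathbf x}(0)=0$, $\mathbf x^0(t)=\hat{\mathbf x}(t-1)$ and $\hat{\mathbf x}(t)=\tilde{\mathbf x}(t)+\eta\mathbf a_t$. Then (4) and (5) hold, and $b_t=\delta$.

Ignore the constraint $Q$ for the moment. We show by induction that $\hat{\mathbf x}(t)-\mathbf x^*(t)=d_t\mathbf a_t$, which is clear for $t=0$. If it holds at time $t-1$, then $\mathbf x^0(t)-\mathbf x^*(t)=c\,\mathbf a_{t-1}$ with $c=d_{t-1}+\delta$, and

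$$\tilde{\mathbf x}(t)-\mathbf x^*(t)=\mathbf r_t=c\,\mathbf B_t^{-1}(\mathbf B_t-\mathbf H_t)\mathbf a_{t-1}=\rho c\,\mathbf a_t.$$

The claim follows at time $t$, with $d_t=\rho(d_{t-1}+\delta)+\eta$, and this recursion gives (10). Moreover,

$$\|\mathbf r_t\|_{\mathbf B_t}=\rho c\sqrt{\lambda_m}=\epsilon c\sqrt{\lambda_M}=\epsilon\,\|\mathbf x^0(t)-\mathbf x^*(t)\|_{\mathbf B_t},$$

so (8) holds with equality.

The finitely many points constructed depend linearly on $(\delta,\eta)$. They all lie in $Q$ when $\delta$ and $\eta$ are small enough, and the unconstrained minimizers used above are then the constrained ones. ∎
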